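# A Lax Equivalence Theorem for Scale-Consistent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-consistent learning trains a neural operator with labels at one scale and extends it to larger scales by requiring that predictions on a domain and on its sub-domains agree. The existing guarantee loses a power of the scale ratio $M$. We identify the source of this loss for Darcy flow in stationary random media with finite range of dependence, at any contrast and in any dimension $d\ge2$. A model that is linear in the boundary data and has loss $\varepsilon$ in the energy norm lies within $O(\varepsilon(\log M)^\gamma)$ of the exact solution operator of Darcy's equation with one constant spurious drift. This holds up to the scale at which that drift dominates. A uniform bound on the norm of the model forces the drift to be negligible, so consistency and stability together imply accuracy. Reflection symmetry removes the drift altogether. In both cases the model extrapolates to domains $\exp(\varepsilon^{-c})$ times larger than its labeled data. The error bound is optimal up to the power of the logarithm.

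## 1 Introduction

**Learning across scales.** Neural operators approximate solution maps of PDEs from solved examples [2, 3]. Such examples are cheap on small domains and expensive on large ones. Li et al. [1] proposed to replace the expensive labels by a scale-consistency loss, which compares a prediction with the model's own prediction on a rescaled sub-domain. The value of the method depends on how far it can extrapolate.

**Consistency alone has limited reach.** For Darcy flow, [1, Theorem B.2] bounds the test error by the supervised and consistency errors, times a constant that its proof makes polynomial in the scale ratio. Such growth does occur. The exact solver of
$$-\nabla\cdot(a\nabla u)=\varepsilon\,\partial_1u$$
is perfectly consistent and is an $O(\varepsilon)$-accurate Darcy solver on unit cubes. On cubes of side $1/\varepsilon$ its error is of order one.

**Stability.** For finite difference schemes, the property that turns consistency into convergence is stability [4]. We use the following analogue, which involves neither labels nor the PDE.

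**Definition 1.1 (Stability across scales).** A family of solvers $\Psi_V$, indexed by cubes $V$, is *$L$-stable* if $\|\nabla\Psi_Vg\|_{L^2(V)}\le L\|\nabla g\|_{L^2(V)}$ for all $V$ and all $g\in H^1(V)$.

The constant $L$ may be large, so stability by itself says nothing about accuracy.

**Our approach.** We write the residual of the model as a sum of local sources, one for each cube at each scale. In a random medium, the fluctuations of these sources cost only logarithms, and their means add up to a constant drift. This gives the following results.

- Up to logarithmic factors, all growth of the extrapolation error is described by one deterministic vector $\beta\in\mathbb R^d$ (Theorem 3.1).
- A stable model with loss $\varepsilon$ up to scale $M$ has error $O(\varepsilon(\log M)^\gamma+\ell/M)$ at every scale $\ell\le M$ (Theorem 3.2).
- If the model and the law of the medium respect point reflection, the error is $O(\varepsilon(\log M)^\gamma)$ without a stability assumption (Corollary 3.3).
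- Neither the logarithmic growth nor the term $\ell/M$ can be removed (Proposition 4.1).

## 2 Related Work

**Guarantees for scale consistency.** The closest result is [1, Theorem B.2]. It treats worst-case $C^1$ coefficients in $L^2$. We treat random measurable coefficients in the energy norm, so neither result contains the other. The gain here is that the admissible loss is an inverse power of $\log M$ rather than of $M$. Extrapolation to finer grids, studied in [5], is a different question.

**Domain decomposition with learned solvers.** The works [6, 7] control Schwarz iterations with learned local solvers on a given decomposition. We study how the error depends on the number of sub-domains when new errors enter at every intermediate scale.

**Random environments.** Bricmont and Kupiainen [8], Sznitman and Zeitouni [9], and Bolthausen and Zeitouni [10] studied small isotropic perturbations of simple random walk or Brownian motion for $d\ge3$. The idea that symmetry cancels an effective drift at each scale comes from this literature. A learned solver need not satisfy a maximum principle or an exact Markov property, and our reference medium has arbitrary contrast. Theorems 3.1 and 3.2 assume no symmetry.

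**Homogenization and modified equations.** We use the corrector bounds and large-scale regularity of Armstrong, Kuusi and Mourrat [11], restated in Appendix B.2. The comparison of volume fluctuations with surface area in Appendix B.3 follows Imry and Ma [12]. Describing a scheme through a nearby equation that it solves is the modified equation method [13].

## 3 Scale Consistency and Stability

### 3.1 Media, models and losses

**Media.** Fix $d\ge2$ and $\Lambda\ge1$. The coefficient $a$ is a random measurable field of symmetric matrices on $\mathbb R^d$ with eigenvalues in $[1,\Lambda]$. Its law is invariant under $\mathbb Z^d$-translations, and its restrictions to sets at distance at least $1$ are independent. Examples are two-phase random checkerboards and thresholded stationary Gaussian fields with compactly supported covariance, in suitable units.

For a cube $V$, write $\|v\|_V=\|\nabla v\|_{L^2(V)}$. Operator norms $\|\cdot\|$ refer to this seminorm. For $\beta\in\mathbb R^d$, let $\mathcal G_V^\beta g$ be the solution of
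$$-\nabla\cdot(a\nabla u)=\beta\cdot\nabla u\ \text{ in }V,\qquad u-g\in H_0^1(V).\tag{1}$$
The target is the Darcy operator $\mathcal G_V=\mathcal G_V^0$.

**Models.** As in [1], a model $\Psi(a,g,k)$ acts on the unit cube and may receive a scale parameter $k$. Rescaling $V$ to the unit cube, with $k$ its side length, defines $\Psi_V:H^1(V)\to H^1(V)$. We assume that $\Psi_V$ is bounded and linear, depends only on the trace of $g$, and satisfies
$$\Psi_Vg-g\in H_0^1(V),\qquad\Psi_V1=1.$$
Its dependence on $a|_V$ need only be Borel measurable.

**Loss.** Let $M=2^n$ with $n\ge1$, and write $\square_r(z)=z+(-r,r)^d$. A *cube of level* $j\in\{0,\dots,n\}$ is a set
$$V=\square_{2\ell}(z)\subset\square_{2M}(0),\qquad \ell=\ell_V=2^j,\quad z\in\ell\mathbb Z^d.$$
Its *children* are the cubes of level $j-1$ that it contains. Stability will refer to this family of cubes. Labels are used only at level $0$:
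$$\mathrm{Loss}(a)=\max\Big\{\underbrace{\max_{V\text{ of level }0}\|\Psi_V-\mathcal G_V\|}_{\text{supervised}},\ \underbrace{\max_{V'\text{ child of }V}\ \sup_{\|g\|_V\le1}\|\Psi_Vg-\Psi_{V'}\Psi_Vg\|_{V'}}_{\text{consistency}}\Big\}.$$
Restrictions to sub-cubes are left implicit.

### 3.2 Main results

**Theorem 3.1 (Modified equation).** There is $\gamma=\gamma(d)$ such that, for all $p,R\ge1$, the following holds with $\Gamma=Cn^\gamma$ and some $C=C(d,\Lambda,p,R)\ge1$. Let $0<\varepsilon\le\Gamma^{-2}$. For every law and model as above, there are a deterministic vector $\beta$ with $|\beta|\le\Gamma\varepsilon$ and an event of probability at least $1-M^{-p}$ on which $\mathrm{Loss}(a)\le\varepsilon$ implies
$$\|\Psi_V-\mathcal G_V^\beta\|\le\Gamma\varepsilon\qquad\text{for every cube }V\text{ with }|\beta|\ell_V\le R.\tag{2}$$

The proof is in Appendix B. Combined with Lemma A.1, it determines the error on these cubes from both sides:
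$$c\min\{1,|\beta|\ell_V\}-\Gamma\varepsilon\le\|\Psi_V-\mathcal G_V\|\le C|\beta|\ell_V+\Gamma\varepsilon.$$

A strong drift creates boundary layers with large gradients. Stability therefore bounds $\beta$.

**Theorem 3.2 (Consistency and stability imply accuracy).** Let $p,L\ge1$ and $\Gamma=Cn^\gamma$ with $C=C(d,\Lambda,p,L)$ sufficiently large. Let $0<\varepsilon\le\Gamma^{-2}$. With probability at least $1-M^{-p}$, if $\mathrm{Loss}(a)\le\varepsilon$ and the model is $L$-stable for this $a$, then every cube satisfies
$$\|\Psi_V-\mathcal G_V\|\le\Gamma\varepsilon+C(d,\Lambda)\,L^2\,\frac{\ell_V}{M}.\tag{3}$$

*Proof.* By Lemma A.1, there is $c_1=c_1(d,\Lambda)\le1$ with $\|\mathcal G^\beta_V\|\ge c_1(|\beta|\ell_V)^{1/2}$ whenever $|\beta|\ell_V\ge1$. Apply Theorem 3.1 with $R=2(L+1)^2/c_1^2$.

Suppose that $|\beta|M>R$. Since $|\beta|\le1$, some cube has $R/2<|\beta|\ell_V\le R$. Then (2) gives $\|\Psi_V\|>L+1-\Gamma\varepsilon\ge L$, a contradiction.

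Hence $|\beta|\le R/M$, and (2) holds on all cubes. The bound $\|\mathcal G_V^\beta-\mathcal G_V\|\le C|\beta|\ell_V$ from Lemma A.1 gives (3). ∎

Conversely, a model with error at most $1$ on a family of cubes is $(1+\sqrt\Lambda)$-stable on that family. For a model with small loss, stability and accuracy are thus equivalent, apart from the last few scales below $M$.

For example, take $n=\lfloor\varepsilon^{-1/(3\gamma)}\rfloor$ with $\varepsilon$ small. Then (3) gives error $O(\varepsilon^{2/3})$ at all scales up to $\varepsilon2^n$.

**Corollary 3.3 (Symmetry removes the drift).** Suppose that $a(-\,\cdot)$ has the same law as $a$, and that
$$\Psi(a\circ\sigma,g\circ\sigma,k)=\Psi(a,g,k)\circ\sigma,$$
where $\sigma$ is the reflection through the center of the unit cube. Then Theorem 3.1 holds with $\beta=0$. Under its hypotheses, $\|\Psi_V-\mathcal G_V\|\le\Gamma\varepsilon$ on every cube, including the largest.

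This is proved in Appendix B.6.

**Remark (Nonlinear models).** Suppose a model satisfies our assumptions except linearity and is Fréchet differentiable at $g=0$. Its linearization $g\mapsto\lim_{t\to0}\Psi(a,tg,k)/t$ satisfies all of them. By the chain rule, the loss and the stability constant do not increase. The results then apply to the linearization.

**Remark (Choice of norm).** By homogenization, a solver that ignores the realization of $a$ can be accurate in $L^2$ on large cubes with slowly varying boundary data. Accuracy in the energy norm requires resolving the microstructure. The norm also matters for stability, since every $\mathcal G^\beta$ obeys the maximum principle.

## 4 Sharpness

**Proposition 4.1.**

(a) For every $a$, the model $\Psi_V=\mathcal G_V^\beta$ has loss at most $C|\beta|$ and is $C(1+|\beta|M)$-stable. Its error on $V$ is at least $c\min\{1,|\beta|\ell_V\}$.

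(b) Let $a\equiv I$ and $\varepsilon n\le1$. There is a $2$-stable, reflection-equivariant model with loss at most $2\varepsilon$ and error at least $c\varepsilon j$ at level $j$.

*Proof.* In (a), the consistency error vanishes by uniqueness for (1). The other claims follow from Lemma A.1.

For (b), let the model at level $j$ solve the equation with the constant matrix $A_j=\mathrm{diag}(1+\varepsilon j,1,\dots,1)$. It is exact at level $0$, equivariant and $2$-stable. Since $|A_j-A_{j-1}|=\varepsilon$, the energy estimate bounds its consistency error by $2\varepsilon$.

Center $V$ at the origin and take the harmonic function $g=x_1^2-x_2^2$. For $w\in H_0^1(V)$,
$$\int A_j\nabla(\Psi_Vg-g)\cdot\nabla w=2\varepsilon j\int w.$$
A bump $w$ of width $\ell_V$ gives $\|\Psi_Vg-g\|_V\ge c\varepsilon j\,\ell_V^{1+d/2}\ge c\varepsilon j\|g\|_V$. ∎

With $|\beta|$ of order $\varepsilon$, part (a) shows that extrapolation can fail at scale $1/\varepsilon$ without stability or symmetry. With $|\beta|=1/M$, it shows that the term $\ell_V/M$ in (3) is necessary. Part (b) shows that $\gamma\ge1$, and that no guarantee of this kind reaches beyond scale $\exp(C/\varepsilon)$.

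## 5 Conclusion

For Darcy flow in random media with finite range of dependence, the only error that scale consistency amplifies polynomially is a constant drift. It can be controlled without further labels, by bounding the norm of the model or, for symmetric media, by building in one reflection. The remaining errors accumulate polylogarithmically.

**Limitations and future work.** Our loss is a maximum over sub-cubes and boundary data, which is stronger than a mean-square loss. We do not prove that training attains it. The exponent $\gamma$ is not optimized. The proof uses stationarity, and we do not know whether Theorem 3.2 has an analogue for arbitrary deterministic coefficients.

## A The Darcy Equation with Drift

In this appendix, constants depend only on $d$ and $\Lambda$. Set
$$\mathcal B_\beta(v,w)=\int a\nabla v\cdot\nabla w-\int(\beta\cdot\nabla v)w.$$
A *$\beta$-solution* on $V$ is a function $v\in H^1(V)$ with $\mathcal B_\beta(v,w)=0$ for all $w\in H_0^1(V)$. For such $w$ we have $\int(\beta\cdot\nabla w)w=0$. Together with Poincaré's inequality, this gives
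$$\mathcal B_\beta(w,w)\ge\|w\|_V^2,\qquad|\mathcal B_\beta(v,w)|\le C(1+|\beta|\ell_V)\|v\|_V\|w\|_V\tag{A.1}$$
for all $v\in H^1(V)$. By Lax–Milgram, $\mathcal G_V^\beta$ is well defined and has norm at most $C(1+|\beta|\ell_V)$.

To detect a drift, take a unit vector $\nu$, the datum $g=\nu\cdot x$, and the cutoff
$$w_t=\min\{1,\operatorname{dist}(\cdot,\partial V)/(t\ell_V)\},\qquad0<t\le1.$$
Every $v\in g+H_0^1(V)$ satisfies $\int_V\nu\cdot\nabla v=|V|=\|g\|_V^2$. The set where $w_t\ne1$ has measure at most $Ct|V|$. Hence
$$\int(\nu\cdot\nabla v)w_t\ge\|g\|_V^2-Ct^{1/2}\|g\|_V\|v\|_V,\qquad\|w_t\|_V\le\frac{C\|g\|_V}{t^{1/2}\ell_V}.\tag{A.2}$$

**Lemma A.1.** For every coefficient $a$,
$$c\min\{1,|\beta|\ell_V\}\le\|\mathcal G_V^\beta-\mathcal G_V\|\le C|\beta|\ell_V.$$
If $|\beta|\ell_V\ge1$, then also $\|\mathcal G_V^\beta\|\ge c(|\beta|\ell_V)^{1/2}$.

*Proof.* Let $v=\mathcal G_V^\beta g$, $u=\mathcal G_Vg$ and $w=v-u$. Then $\|w\|_V^2\le\mathcal B_\beta(w,w)=\int(\beta\cdot\nabla u)w$, which gives the upper bound.

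For the lower bounds, take $g=\nu\cdot x$ with $\nu=\beta/|\beta|$. Then
$$|\beta|\int(\nu\cdot\nabla v)w_t=\int a\nabla v\cdot\nabla w_t=\int a\nabla w\cdot\nabla w_t.$$
Either $\|w\|_V\ge\|g\|_V$, or $\|v\|_V\le C\|g\|_V$. In the second case, (A.2) with a small fixed $t$ gives $\|w\|_V\ge c|\beta|\ell_V\|g\|_V$. Finally, the first equality and (A.2) with $t=(|\beta|\ell_V)^{-1}$ give $\|g\|_V\le Ct^{1/2}\|v\|_V$. ∎

## B Proof of Theorem 3.1

Constants now depend only on $d,\Lambda,p,R$. We write $X\lesssim Y$ if $X\le Cn^\kappa Y$ for some $\kappa=\kappa(d)$. A *dyadic* number is $2^k$ with $k\ge0$. We denote by $[v]_{r,z}$ the root mean square of $|\nabla v|$ on $\square_r(z)$.

The proof alternates two steps. Doubling the scale multiplies the error by at most a constant (Lemma B.1). Updating the drift then reduces any error below $\sqrt\varepsilon$ to one that is $\lesssim\varepsilon$ (Proposition B.5).

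### B.1 Consistency splits the residual into local sources

Fix $a$ with $\mathrm{Loss}(a)\le\varepsilon$ and fix $\beta$. In this subsection all cubes satisfy $|\beta|\ell_V\le R$. Put
$$E_V=\Psi_V-\mathcal G_V^\beta,\qquad e_V=\|E_V\|<\infty.$$

Let $u$ be a $\beta$-solution on $V$, so that $\Psi_Vu=u+E_Vu$. On a child $V'$,
$$\Psi_Vu-\Psi_{V'}u=(\Psi_Vu-\Psi_{V'}\Psi_Vu)+E_{V'}E_Vu+\mathcal G_{V'}^\beta E_Vu.$$
The last term is a $\beta$-solution. Thus, for $w\in H_0^1(V')$,
$$|\mathcal B_\beta(\Psi_Vu-\Psi_{V'}u,w)|\le C(\varepsilon+e_Ve_{V'})\|u\|_V\|w\|_{V'}.\tag{B.1}$$
If $V$ has level $0$ and $w\in H_0^1(V)$, then
$$\mathcal B_\beta(\Psi_Vu,w)+\int(\beta\cdot\nabla u)w=\mathcal B_0(\Psi_Vu-\mathcal G_Vu,w)-\int(\beta\cdot\nabla E_Vu)w.\tag{B.2}$$
This has absolute value at most $C(\varepsilon+|\beta|e_V)\|u\|_V\|w\|_V$.

**Partitions of unity.** Let $U$ have level $m$. For $j\le m$ and $\ell=2^j$, the *nodes* of level $j$ are the points $z\in\ell\mathbb Z^d\cap\overline U$. The tents
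$$\chi_{j,z}(x)=\prod_{i=1}^d(1-|x_i-z_i|/\ell)_+$$
sum to $1$ on $U$. Let $V_{j,z}$ be the level-$j$ cube in $U$ whose center $\hat z$ is closest to $z$. It contains $U\cap\{\chi_{j,z}>0\}$, and for fixed $j$ these cubes have bounded overlap.

If $\chi_{j,z}\chi_{j-1,y}\not\equiv0$, then $|y-z|_\infty\le\ell$, and this implies $V_{j-1,y}\subset V_{j,z}$. Indeed, in a coordinate in which $U=(0,\lambda)$,
$$\hat z=\min\{\max\{z,2\ell\},\lambda-2\ell\},\qquad\hat y=\min\{\max\{y,\ell\},\lambda-\ell\}.$$
Monotonicity of $\min$ and $\max$ gives $|\hat y-\hat z|\le\ell$.

**Sources.** For a $\beta$-solution $u$ on $U$ and $w\in H_0^1(U)$, define
$$S_{0,z}(u,w)=\mathcal B_\beta(\Psi_{V_{0,z}}u,\chi_{0,z}w)+\int(\beta\cdot\nabla u)\chi_{0,z}w,$$
$$S_{j,z}(u,w)=\sum_{y}\mathcal B_\beta\big(\Psi_{V_{j,z}}u-\Psi_{V_{j-1,y}}u,\ \chi_{j,z}\chi_{j-1,y}w\big),\qquad j\ge1.$$
The sum is over nodes of level $j-1$ with $|y-z|_\infty\le2^j$.

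Let $T_j=\sum_z\mathcal B_\beta(\Psi_{V_{j,z}}u,\chi_{j,z}w)$. Then $\sum_zS_{j,z}=T_j-T_{j-1}$ for $j\ge1$. Since $V_{m,z}=U$ for all $z$, the sum telescopes:
$$\mathcal B_\beta(\Psi_Uu,w)+\int(\beta\cdot\nabla u)w=\sum_{j=0}^m\sum_zS_{j,z}(u,w).\tag{B.3}$$
By (B.1) and (B.2), with $V=V_{j,z}$,
$$|S_{j,z}(u,w)|\le Cs_j\|u\|_V\big(\|w\|_V+2^{-j}\|w\|_{L^2(V)}\big).\tag{B.4}$$
Here $s_0=\varepsilon+|\beta|\max e_V$ and $s_j=\varepsilon+\max e_Ve_{V'}$, with maxima over level-$j$ cubes in $U$ and their children. If $\hat z=z$, then $S_{j,z}$ does not depend on $U$. In that case it is defined, and satisfies (B.4), for every $\beta$-solution $u$ on $V$ and every $w\in H^1(V)$.

**Lemma B.1.** If $\varepsilon\le\eta\le c$, the cube $U$ has level $m\ge1$, and $e_{V'}\le\eta$ for all its children, then $e_U\le C\eta$.

*Proof.* Take $u=\mathcal G_U^\beta g$ and $w=E_Ug$. In $T_{m-1}$, each $\Psi_{V'}$ may be replaced by $E_{V'}$. Therefore
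$$\|w\|_U^2\le\mathcal B_\beta(\Psi_Uu,w)=T_{m-1}+\sum_zS_{m,z}\le C(\eta+\varepsilon+\eta e_U)\|g\|_U\|w\|_U.$$
Take the supremum over $g$ and absorb $C\eta e_U$. ∎

### B.2 Solutions are locally affine in corrected coordinates

Let $\phi=(\phi_1,\dots,\phi_d)$ be the first-order correctors, and let $\psi(x)=x+\phi(x)$. Each component of $\psi$ is a $0$-solution on every bounded set. We use the following facts from [11, Theorem 1, Proposition 3.1 and §1.1]. Here $\underline L^2$ denotes the root mean square, $B_r(z)$ is a ball, and $z\in\mathbb Z^d$.

1. For $r\ge2$, the variable $O=\inf_{c\in\mathbb R^d}\|\phi-c\|_{\underline L^2(B_r(z))}$ satisfies $\mathbb E\exp\big(O/(C\log^{1/2}r)\big)\le2$.

2. There is a random radius $X_z$ with $\mathbb E\exp(X_z/C)\le2$ and the following property. If $v$ is a $0$-solution on $B_D(z)$ with $D\ge2X_z$, there are a constant $v_0$ and a function $v_1=\xi\cdot\psi+\text{const}$ such that
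$$\|v-v_k\|_{\underline L^2(B_r(z))}\le C(r/D)^{k+1}\|v\|_{\underline L^2(B_D(z))},\qquad k=0,1,\quad X_z\le r\le D/2.$$

**Lemma B.2.** There are a deterministic dyadic $\rho\in[2,Cn^3]$ and an event $\mathcal H$ of probability at least $1-\frac12M^{-p}$ on which, after adding a constant to $\phi$, the following hold for all $z\in\mathbb Z^d\cap[-2M,2M]^d$ and all dyadic $r\le D\le16M$.

(a) $\|\phi\|_{\underline L^2(\square_r(z))}\le\rho/4$. If $r\ge\rho$, then $[\xi\cdot\psi]_{r,z}\ge c|\xi|$ for all $\xi$.

(b) If $r\ge\rho$, $|\beta|D\le R$, and $u$ is a $\beta$-solution on $\square_D(z)$, then
$$[u]_{r,z}\le C[u]_{D,z},\qquad\min_\xi\,[u-\xi\cdot\psi]_{r,z}\lesssim\frac rD[u]_{D,z}.$$

*Proof.* Let $\mathcal H$ be the event that, for all these $z$ and $r$, we have $X_z\le Cn$ and $\phi$ has root mean square oscillation at most $Cn^{3/2}$ on $\square_r(z)$. A union bound gives the stated probability.

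On $\mathcal H$, the means of $\phi$ on consecutive concentric dyadic cubes differ by at most $Cn^{3/2}$. So do its means on $\square_{16M}(z)$ and $\square_{8M}(0)$. Subtracting the last mean gives $\|\phi\|_{\underline L^2(\square_r(z))}\le Cn^{5/2}$. Choose $\rho$ to exceed four times this bound and the bound on $X_z$. The function $\xi\cdot x$ has root mean square oscillation $|\xi|r/\sqrt3$ on $\square_r(z)$, so Poincaré's inequality completes (a).

For $\beta=0$, part (b) is trivial when $r\ge D/(4\sqrt d)$. Otherwise it follows from fact 2, Caccioppoli's inequality on $B_{2\sqrt d\,r}(z)$ and Poincaré's inequality on $B_D(z)$.

For general $\beta$, we may assume $r<D$. Drop $z$ from the notation. For dyadic $t\in[r,D]$, let $u_t$ be the $0$-solution on $\square_t$ with the boundary values of $u$. The energy estimate gives $[u-u_t]_t\le C|\beta|t[u]_t$. On $\square_r$,
$$u=(u-u_r)+\sum_{r\le t<D}(u_t-u_{2t})+u_D.\tag{B.5}$$
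Each $u_t-u_{2t}$ is a $0$-solution on $\square_t$ with $[u_t-u_{2t}]_t\le C|\beta|t[u]_{2t}$. The first estimate for $\beta=0$ now gives
$$[u]_r\le C[u]_D+C|\beta|\sum_{r<t\le D}t[u]_t.$$
The discrete Gronwall inequality yields $[u]_r\le Ce^{C|\beta|D}[u]_D$. Applying the second estimate for $\beta=0$ to each $0$-solution in (B.5) then gives
$$\min_\xi\,[u-\xi\cdot\psi]_r\lesssim(n|\beta|r+r/D)[u]_D\lesssim(r/D)[u]_D.\qquad∎$$

### B.3 Local sources fluctuate at most like surface area

Fix $\ell=2^j$ with $j\le n$, and let $Z=\ell\mathbb Z^d\cap[-2M,2M)^d$. It has $2^{k_*}=4M/\ell$ points per side. A *block* is $Z$ or a sub-cube obtained from it by repeated bisection.

A *local family* consists of linear functionals $q_z$ on $H^1(\square_{2\ell}(z))$, for $z\in\ell\mathbb Z^d$, such that $|q_z(v)|\le[v]_{2\ell,z}$. We require that $q_z$ be a measurable function of $a|_{\square_{2\ell}(z)}$, given by the same rule at every $z$.

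**Lemma B.3.** For each local family there is a deterministic $b\in\mathbb R^d$ with $|b|\lesssim1$ such that, on $\mathcal H$ minus an event of probability at most $M^{-p-3}$,
$$\Big|\sum_{z\in J}\big(q_z(\psi)-b\big)\Big|\lesssim N^{d-1}\tag{B.6}$$
for every block $J$ with $N^d$ points. Here $q_z$ acts on $\psi$ componentwise.

If the law of $a$ is invariant under $x\mapsto-x$, and $q_z(v)$ is unchanged when $a$ and $v$ are both reflected through $z$, then $b=0$.

*Proof.* We first localize $\psi$. For $0\le k\le k_*$, let $r_k=2^{k+2}\ell$. Let $\Pi$ be the orthogonal projection in $L^2(\square_{r_k}(z))$ onto the closure of the $0$-solutions. By Caccioppoli's inequality, elements of this closure are $0$-solutions on smaller concentric cubes. Put $\psi_z^k=\Pi(x-z)$ and $\psi_z^{-1}=0$. The function $\psi_z^k$ depends measurably on $a|_{\square_{r_k}(z)}$, by Gram–Schmidt applied to the solutions for a countable dense set of boundary data.

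Since $\Pi$ fixes $\psi-z$, we have $\psi-z-\psi_z^k=\Pi\phi$. On $\mathcal H$, Lemma B.2(a) and Caccioppoli's inequality give $[\Pi\phi]_{r_k/2,z}\le C\rho/r_k$. We pass to radius $2\ell$ using Lemma B.2(b) above radius $\rho$ and the ratio of volumes below it. This gives
$$|q_z(\psi)-q_z(\psi_z^k)|\lesssim2^{-k}.$$
Caccioppoli's inequality also gives $|q_z(\psi_z^0)|\le C$.

Hence, for a deterministic $A\lesssim1$, the increment $q_z(\psi_z^k-\psi_z^{k-1})$ has norm at most $A2^{-k}$ on $\mathcal H$. Let $Y_z^k$ equal this increment when that bound holds, and $0$ otherwise. Then $Y_z^k$ depends only on $a|_{\square_{r_k}(z)}$, and its law does not depend on $z$. Define
$$b=\sum_{k=0}^{k_*}\mathbb EY_0^k,$$
so that $|b|\le2A$. On $\mathcal H$, for dyadic $N\le2^{k_*}$ and $z\in Z$,
$$\Big|q_z(\psi)-b-\sum_{2^k\le N}(Y_z^k-\mathbb EY_z^k)\Big|\lesssim N^{-1}.\tag{B.7}$$

Fix $J$ and $k$ with $2^k\le N$. Split $J$ into classes modulo $4r_k\mathbb Z^d$. There are at most $C2^{kd}$ classes, each with at most $(N/2^k)^d$ points. Within a class the $Y_z^k$ are independent. By Hoeffding's inequality, each coordinate of a centered class sum exceeds $tA2^{-k}(N/2^k)^{d/2}$ in absolute value with probability at most $2e^{-t^2/2}$.

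Over all $J$ and $k$ there are at most $Cn^2M^d$ nonempty classes. Take $t=C\sqrt n$. Outside an event of probability at most $M^{-p-3}$,
$$\Big|\sum_{z\in J}(Y_z^k-\mathbb EY_z^k)\Big|\lesssim N^{d/2}\,2^{k(d/2-1)}\le N^{d-1},$$
where the last step uses $d\ge2$. Summing over $k$ and using (B.7) proves (B.6).

In the symmetric case, reflecting $a$ through $z$ replaces $\psi_z^k(x)$ by $-\psi_z^k(2z-x)$. It therefore changes the sign of $Y_z^k$, so $\mathbb EY_z^k=0$. ∎

### B.4 Centered sources have a small effect

Let $U$ have level at least $j$, with $|\beta|\ell_U\le R$. Let $u$ be a $\beta$-solution on $U$ and let $w\in H_0^1(U)$. Put $r=\rho\ell$ and $\delta(x)=\operatorname{dist}(x,\partial U)$. Call a node $z$ *deep* if $\delta(z)\ge16r$. For a deep node, $\hat z=z$, and we write $\bar w_z$ for the mean of $w$ on $\square_{2\ell}(z)$. We write $z\sim z'$ for adjacent nodes.

Hardy's inequality $\|w/\delta\|_{L^2(U)}\le2\|w\|_U$ and Poincaré's inequality give
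$$\sum_{z\text{ deep}}\ell^d\frac{\bar w_z^2}{\delta(z)^2}+\sum_{z\sim z'\text{ deep}}\ell^{d-2}(\bar w_z-\bar w_{z'})^2\le C\|w\|_U^2.\tag{B.8}$$
They also give
$$\Big|\sum_zS_{j,z}(u,w)-\sum_{z\text{ deep}}S_{j,z}(u,1)\bar w_z\Big|\lesssim s_j\|u\|_U\|w\|_U.\tag{B.9}$$
To see this, apply (B.4) to $w-\bar w_z$ at the deep nodes. At the other nodes, use $\ell^{-1}\le C\rho/\delta$ on $V_{j,z}$. Then sum using Cauchy–Schwarz and bounded overlap.

**Lemma B.4.** Work on $\mathcal H$. Suppose linear functionals $\tilde q_z$, $z\in Z$, satisfy $|\tilde q_z(v)|\lesssim[v]_{2\ell,z}$, and $|\sum_{z\in J}\tilde q_z(\psi)|\lesssim N^{d-1}$ for every block $J$ with $N^d$ points. Then
$$\ell^{d-1}\Big|\sum_{z\text{ deep}}\tilde q_z(u)\bar w_z\Big|\lesssim\|u\|_U\|w\|_U.$$

*Proof.* For deep $z$, let $D_z$ be the dyadic number in $(\delta(z)/4,\delta(z)/2]$ and put $H_z=[u]_{D_z,z}$. If $x\in\square_{D_z}(z)$, then $D_z$ is comparable to $\delta(x)$. A given $x$ lies in at most $C(\delta(x)/\ell)^d$ of these cubes. Therefore
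$$\sum_{z\text{ deep}}\ell^dH_z^2\le C\|u\|_U^2.\tag{B.10}$$

Since $2r\le D_z\le\ell_U$, Lemma B.2(b) provides slopes $\xi_z$ with
$$[u-\xi_z\cdot\psi]_{2r,z}\lesssim\ell H_z/\delta(z).$$
For adjacent deep nodes, $\square_r(z)\subset\square_{2r}(z)\cap\square_{2r}(z')$. Lemma B.2 thus also gives
$$|\xi_z|\lesssim H_z,\qquad|\xi_z-\xi_{z'}|\lesssim\ell(H_z+H_{z'})/\delta(z).\tag{B.11}$$
Passing from radius $2r$ to $2\ell$ costs a factor $\rho^{d/2}$, so $|\tilde q_z(u-\xi_z\cdot\psi)|\lesssim\ell H_z/\delta(z)$. By (B.8) and (B.10), these remainders satisfy the claimed bound.

It remains to estimate $\sum_{z\in Z}\tilde q_z(\psi)\cdot f_z$, where $f_z=\bar w_z\xi_z$ at deep nodes and $f_z=0$ elsewhere. Let $\|\nabla f\|_1=\sum_{z\sim z'}|f_z-f_{z'}|$. For adjacent deep nodes, (B.11) gives
$$|f_z-f_{z'}|\lesssim H_{z'}|\bar w_z-\bar w_{z'}|+\ell(H_z+H_{z'})|\bar w_z|/\delta(z).$$
If $z$ is deep and a neighbor is not, then $\delta(z)\lesssim\ell$, so $|f_z|\lesssim\ell H_z|\bar w_z|/\delta(z)$. By (B.8) and (B.10),
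$$\ell^{d-1}\|\nabla f\|_1\lesssim\|u\|_U\|w\|_U.$$

Let $P_h$ denote averaging over the blocks with $2^h$ points per side. Write $f=\sum_{h=0}^{k_*}f^h$, where $f^h=P_hf-P_{h+1}f$ for $h<k_*$ and $f^{k_*}=P_{k_*}f$. The discrete Poincaré inequality gives
$$\sum_z|f^h_z|\le C2^h\|\nabla f\|_1.$$
For $h=k_*$ this uses that $f$ vanishes on a face of $Z$. Each $f^h$ is constant on blocks of side $2^h$, so the hypothesis gives
$$\Big|\sum_z\tilde q_z(\psi)\cdot f^h_z\Big|\lesssim2^{-h}\sum_z|f_z^h|\lesssim\|\nabla f\|_1.$$
Summing over the at most $n+3$ values of $h$ finishes the proof. ∎

### B.5 Updating the drift improves the error

For any $\beta$, any level $j$ and $V=\square_{2\ell}(z)$ with $\ell=2^j$, define
$$q_z(v)=\frac{S_{j,z}(\mathcal G_V^\beta v,1)}{C_0\,\varepsilon\,\ell^{d-1}},$$
where $S_{j,z}$ is formed from $V$ and its children. Replace $q_z$ by $0$ if the bound $|q_z(v)|\le[v]_{2\ell,z}$ fails for some $v$. This is a local family, defined for every $a$. By (B.4), we can fix $C_0$ so that no replacement occurs at the deep nodes of $U$ when $\mathrm{Loss}(a)\le\varepsilon$, $|\beta|\ell_U\le R$ and $s_j\le2\varepsilon$.

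Let $b_j$ be the vector given by Lemma B.3, and set
$$\beta_j=C_0\,\varepsilon\,2^{-j}b_j,\qquad F(\beta)=\sum_{j=0}^n\beta_j.$$
The map $F$ is deterministic, and $|\beta_j|\lesssim\varepsilon2^{-j}$ uniformly in $\beta$. Let $\mathcal H_\beta\subset\mathcal H$ be the event on which (B.6) holds for all $n+1$ families.

**Proposition B.5.** There is $K$ with $1\le K\lesssim1$ such that $|F(\beta)|\le K\varepsilon$ for all $\beta$, and the following holds when $K^2\varepsilon\le1$. Suppose that $a\in\mathcal H_\beta$, $\mathrm{Loss}(a)\le\varepsilon$, $|\beta|\le\sqrt\varepsilon$ and $|\beta|2^m\le R$. If
$$\|\Psi_U-\mathcal G_U^\beta\|\le\sqrt\varepsilon$$
on all cubes of level at most $m$, then on the same cubes
$$\|\Psi_U-\mathcal G_U^{F(\beta)}\|\le K\varepsilon.$$

*Proof.* Fix such a cube $U$. Let $u=\mathcal G_U^\beta g$ and $w\in H_0^1(U)$. For $\ell=2^j\le\ell_U$ we have $s_j\le2\varepsilon$, so (B.9) gives
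$$\Big|\sum_zS_{j,z}(u,w)-C_0\varepsilon\ell^{d-1}\sum_{z\text{ deep}}q_z(u)\bar w_z\Big|\lesssim\varepsilon\|u\|_U\|w\|_U.$$
The forms $\int\chi_{j,z}(\beta_j\cdot\nabla u)w$ also satisfy (B.4), with a constant $\lesssim\varepsilon$ in place of $s_j$. Put $\mu_z(v)=\ell^{-d}\int\chi_{j,z}\nabla v$. The proof of (B.9) gives
$$\Big|\int(\beta_j\cdot\nabla u)w-C_0\varepsilon\ell^{d-1}\sum_{z\text{ deep}}b_j\cdot\mu_z(u)\,\bar w_z\Big|\lesssim\varepsilon\|u\|_U\|w\|_U.$$

We apply Lemma B.4 to $\tilde q_z=q_z-b_j\cdot\mu_z$. Since $\int\chi_{j,z}=\ell^d$,
$$\tilde q_z(\psi_i)=\big(q_z(\psi_i)-(b_j)_i\big)-b_j\cdot\mu_z(\phi_i).$$
Block sums of the first term are controlled by (B.6). For the second, let $\chi_J=\sum_{z\in J}\chi_{j,z}$. Its gradient is bounded by $C/\ell$ and supported in at most $CN^{d-1}$ cubes $\square_\ell(z)$ with $z\in J$. Lemma B.2(a) gives
$$\Big|\sum_{z\in J}\mu_z(\phi_i)\Big|=\ell^{-d}\Big|\int\phi_i\nabla\chi_J\Big|\lesssim N^{d-1}.$$
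Lemma B.4 therefore applies, and
$$\Big|\sum_zS_{j,z}(u,w)-\int(\beta_j\cdot\nabla u)w\Big|\lesssim\varepsilon\|u\|_U\|w\|_U.$$

For $2^j>\ell_U$, Poincaré's inequality gives $|\int(\beta_j\cdot\nabla u)w|\lesssim\varepsilon\|u\|_U\|w\|_U$. Now sum over $j$, and use (B.3) and $\Psi_Uu=\Psi_Ug$. With $\zeta=F(\beta)-\beta$, we obtain
$$\Big|\mathcal B_\beta(\Psi_Ug,w)-\int(\zeta\cdot\nabla u)w\Big|\le K_1\varepsilon\|g\|_U\|w\|_U,\qquad K_1\lesssim1.\tag{B.12}$$
We will choose $K\ge K_1$, so that $K_1\varepsilon\le\sqrt\varepsilon$.

Next we bound $\zeta$. We have
$$|\mathcal B_\beta(\Psi_Ug,w)|=|\mathcal B_\beta(E_Ug,w)|\le C\sqrt\varepsilon\,\|g\|_U\|w\|_U.$$
If $\zeta\ne0$, use (B.12) with $g=\zeta\cdot x/|\zeta|$ and the cutoff $w=w_t$. Since $\|u\|_U\le C\|g\|_U$, inequality (A.2) with a small fixed $t$ gives $|\zeta|\ell_U\le C\sqrt\varepsilon$.

Finally, for arbitrary $g$ and $w$,
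$$\mathcal B_{F(\beta)}(\Psi_Ug,w)=\mathcal B_\beta(\Psi_Ug,w)-\int(\zeta\cdot\nabla u)w-\int(\zeta\cdot\nabla E_Ug)w.$$
The last integral is bounded by $C|\zeta|\ell_Ue_U\|g\|_U\|w\|_U\le C\varepsilon\|g\|_U\|w\|_U$. Take $w=\Psi_Ug-\mathcal G_U^{F(\beta)}g$. Coercivity in (A.1) and (B.12) give $\|w\|_U\le(K_1+C)\varepsilon\|g\|_U$. It remains to choose $K\ge K_1+C$ large enough that also $|F|\le K\varepsilon$. ∎

### B.6 Induction over scales

Choose $\Gamma=Cn^\gamma$ to exceed a large constant multiple of $K$. Then $\varepsilon\le\Gamma^{-2}$ implies that $\eta=K\varepsilon$ is admissible in Lemma B.1, and that the bound $C\eta$ there is at most $\sqrt\varepsilon$.

Define the deterministic vectors
$$\beta^{(0)}=0,\qquad\beta^{(m+1)}=F(\beta^{(m)}).$$
They satisfy $|\beta^{(m)}|\le K\varepsilon\le\sqrt\varepsilon$. The event $\bigcap_{m<n}\mathcal H_{\beta^{(m)}}$ has probability at least
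$$1-\tfrac12M^{-p}-n(n+1)M^{-p-3}\ge1-M^{-p}.$$
Fix $a$ in this event with $\mathrm{Loss}(a)\le\varepsilon$.

Let $m_*$ be the first $m$ such that $m=n$ or $|\beta^{(m)}|2^{m+1}>R$. We claim that, for every $m\le m_*$,
$$\|\Psi_V-\mathcal G_V^{\beta^{(m)}}\|\le K\varepsilon\qquad\text{on all cubes of level at most }m.$$
For $m=0$ this follows from the supervised part of the loss. Suppose it holds for some $m<m_*$. Then $|\beta^{(m)}|2^{m+1}\le R$, so Lemma B.1 bounds the error relative to $\beta^{(m)}$ by $\sqrt\varepsilon$ up to level $m+1$. Proposition B.5 then gives the claim for $m+1$.

Set $\beta=\beta^{(m_*)}$. By the definition of $m_*$, every cube with $|\beta|\ell_V\le R$ has level at most $m_*$. This proves Theorem 3.1. ∎

**Proof of Corollary 3.3.** Take $\beta=0$ in Appendix B.5. Reflection through $z$ preserves $\square_{2\ell}(z)$ and its tent, and permutes its children together with their tents. Both $\Psi$ and $\mathcal G$ are equivariant. Hence $q_z(v)$, including its truncation, is unchanged when $a$ and $v$ are reflected together. Lemma B.3 gives $F(0)=0$, so $\beta^{(m)}=0$ for all $m$. ∎
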